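# ZO-TTP: Near-Optimal Query Complexity for Zeroth-Order Fine-Tuning of Tensor-Train Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-train (TT) adapters describe $N$ weights by $d\ll N$ parameters, which makes them attractive for zeroth-order (ZO) fine-tuning. The convergence theorem of AdaZeta (Yang et al., 2024) needs more than $\varepsilon^{-4}$ queries, and its smoothness assumption excludes every nonconstant loss on TT layers. We propose Zeroth-Order Tensor-Train Projection (ZO-TTP). For $n$ training samples, and assuming smoothness only in the weights, it meets a stronger stationarity criterion at leading cost
$$\tilde O\big(\min\{d\,\varepsilon^{-3},\ \sqrt{ndN}\,\varepsilon^{-2}\}\big).$$
For models with many layers of bounded mode sizes and ranks, we prove a lower bound against all randomized algorithms that matches this cost up to logarithmic factors. In particular, the exponent 3 is necessary even when the full loss is evaluated exactly.

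## 1 Introduction

ZO methods fine-tune language models from loss values alone (Malladi et al., 2023), at a cost that grows with the dimension. AdaZeta (Yang et al., 2024) lowers the dimension with TT adapters and averages $Q_k$ perturbations at step $k$. Its Theorem 1 bounds the mean squared gradient in the TT cores by a multiple of $(1+\sum_{k\le K}1/Q_k)/K$. With the proposed growth $Q_k\propto k^\beta$, $\beta<1$, accuracy $\varepsilon$ costs $\varepsilon^{-2-2/\beta}$ queries. The proof also drops two terms that do not decay with $K$.

For unconstrained problems, recursive variance reduction lowers the cost to $\min\{d\varepsilon^{-3},d\sqrt n\,\varepsilon^{-2}\}$ (Fang et al., 2018; Ji et al., 2019). However, these results also assume smoothness in the trainable parameters, which TT contraction destroys. R. Wang et al. (2026) avoid that assumption for LoRA, using gradients. X. Wang et al. (2026) analyze a ZO method on fixed-rank matrix manifolds.

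Alternatively, one can treat the adapters as a nonconvex constraint on the weights. Xu et al. (2019) give variance-reduced rates for such constraints, but simulating their gradients by finite differences costs a factor $N$, which is exponential in the TT order. ZO hard thresholding (de Vazelhes et al., 2022) handles sparsity under restricted strong convexity. The closest lower bound for exact values is $\Omega(d\varepsilon^{-2})$, for unconstrained problems (Xia and Yuan, 2026).

This paper makes three contributions:

- We prove an upper bound that improves the rates obtained from Xu et al. by factors $N/d$ and $\sqrt{N/d}$, up to a logarithm of the TT order.
- We prove a nearly matching lower bound. With exact full-batch values, it exceeds the unconstrained complexity by a polynomial factor.
- We show that the $d\varepsilon^{-3}$ rate survives when every query must itself be a low-rank TT adapter.

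## 2 Background

### 2.1 Tensorized Adapters

A TT layer of order $m$ contracts cores $G_j\in\mathbb R^{r_{j-1}\times k_j\times r_j}$, with $r_0=r_m=1$, into $k_1\cdots k_m$ weights (Oseledets, 2011). Order two is LoRA, and order one is an unconstrained vector.

We consider any collection of layers with largest order $m$. The cores $w\in\mathbb R^d$ produce weights $W=\Phi(w)\in\mathbb R^N$. The image $\mathcal M$ of $\Phi$ is a product of closed symmetric cones, one per layer. The losses are
$$f=\frac1n\sum_{i=1}^n f_i,\qquad \ell=f\circ\Phi .$$

Measure $G_j$ by its operator norm as an $r_{j-1}k_j\times r_j$ matrix. The Euclidean norm of a layer is at most the product of its core norms. Successive polar decompositions and a rescaling give a representation in which equality holds and all core norms agree. We call it *balanced*.

### 2.2 Stationarity for Tensorized Adapters

Suppose all layers have order at least two. Then an analysis in the cores meets two obstacles.

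First, suppose $\ell$ is bounded below with an $L$-Lipschitz gradient. Then $\|\nabla\ell\|^2\le2L(\ell-\inf\ell)$. Dividing one core by $t$ and multiplying its neighbor by $t$ preserves $\ell$, but multiplies the gradient in the first core by $t$. Hence $\ell$ is constant. The loss of smoothness is known for LoRA (see Malinovsky, 2026).

Second, $\nabla\ell(0)=0$ for every task, so a small core gradient alone says little.

We therefore use the proximal gap (cf. Karimi et al., 2016):
$$\operatorname{gap}(W)^2=8L\max_{V\in\mathcal M}\big\{\langle\nabla f(W),W-V\rangle-2L\|V-W\|^2\big\}.\tag{1}$$
It tests all adapters $V$, and it is positive at $W=0$ unless $\nabla f(0)=0$. For a linear subspace $\mathcal V$, maximizing over $V\in W+\mathcal V$ shows that
$$W+\mathcal V\subseteq\mathcal M\quad\Longrightarrow\quad\|P_{\mathcal V}\nabla f(W)\|\le\operatorname{gap}(W).\tag{2}$$
Varying the $j$-th core of every layer gives such a subspace $\mathcal V_j$. For balanced cores, the chain rule then gives
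$$\|\nabla\ell(w)\|\le\sqrt m\,(1+\|W\|)^{1-1/m}\operatorname{gap}(W).\tag{3}$$
When $m=1$, the gap equals $\|\nabla\ell(w)\|$.

## 3 Methods

We first describe the estimator, then the algorithm, and finally the guarantees.

### 3.1 Zeroth-order Estimation

A *query* returns one value $f_i(W)$, for a chosen $i$ and $W\in\mathbb R^N$. Two queries give
$$\Delta_i(W;z)=\frac{f_i(W+hz)-f_i(W-hz)}{2h}.$$
Criterion (1) only involves differences of adapters. So the gradient has to be estimated only in the norm
$$\|g\|_{\mathcal M}=\sup\{\langle g,U\rangle:\ U\in\mathcal M-\mathcal M,\ \|U\|\le1\}.$$
By Lemma 1 below, there is an absolute constant $C_0\ge1$ such that a standard Gaussian $z\in\mathbb R^N$ satisfies
$$\mathbb E\|z\|_{\mathcal M}^2\le D:=C_0\,d\log(2m).$$

### 3.2 The ZO-TTP Framework

**Perturbation after Contraction.** We perturb the contracted weights and project each update onto $\mathcal M$. An estimate that is accurate in $\|\cdot\|_{\mathcal M}$ stays useful however quickly the tangent spaces of $\mathcal M$ turn.

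**Movement-Based Query Schedule.** We update the estimate recursively, as in Nguyen et al. (2017) and Fang et al. (2018). The query number is proportional to the squared length of the last step, a device also used by Zhou and Gu (2020). Set
$$v=\frac{\varepsilon^2}{576D},\quad \Lambda=\min\{\lceil\delta^2/v\rceil,nN\},\quad \tau=\big\lceil\sqrt{\Lambda/D}\big\rceil,\quad 0<h\le\frac{\varepsilon}{72\tau L(N+2)^{3/2}},$$
where $L$ and $\delta$ are the constants of Section 3.3.

> **Algorithm 1: ZO-TTP.** For $k=0,\dots,K-1$, using fresh independent uniform indices $i_q$ and vectors $z_q\sim\mathcal N(0,I_N)$:
>
> 1. If $\tau$ divides $k$, start an epoch. If $\Lambda<nN$, set $g_k=\frac1\Lambda\sum_{q\le\Lambda}\Delta_{i_q}(W_k;z_q)z_q$. Otherwise use coordinate vectors and set $g_k=\frac1n\sum_{i,j}\Delta_i(W_k;e_j)e_j$.
> 2. If $\tau$ does not divide $k$, set $Q_k=1+\lfloor\tau L^2\|W_k-W_{k-1}\|^2/v\rfloor$ and
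> $$g_k=g_{k-1}+\frac1{Q_k}\sum_{q\le Q_k}\big[\Delta_{i_q}(W_k;z_q)-\Delta_{i_q}(W_{k-1};z_q)\big]z_q.$$
> 3. Let $W_{k+1}$ be a nearest point of $\mathcal M$ to $W_k-g_k/(3L)$.

### 3.3 Theoretical Analysis

Let $W_0\in\mathcal M$ satisfy $f(W_0)-\inf_{\mathcal M}f\le R$. The proof of Yang et al. applies their two assumptions to individual samples. We use mean-square versions, placed on the weights.

**A1:** $\frac1n\sum_i\|\nabla f_i(W)-\nabla f_i(V)\|^2\le L^2\|W-V\|^2$ for all $W,V\in\mathbb R^N$.

**A2:** $\frac1n\sum_i\|\nabla f_i(W)\|^2\le\delta^2$ for all $W\in\mathcal M$.

Assume $\varepsilon\le\min\{\delta,\sqrt{LR}\}$ and write
$$H=\frac{LR}{\varepsilon^2},\qquad \kappa_*=\min\Big\{\frac\delta\varepsilon,\sqrt{\frac{nN}{D}}\Big\}.$$

**Theorem 1.** *Assume A1 and A2, with $\delta=\infty$ allowed. Let $K=\lceil16H\rceil$ and let $T$ be uniform on $\{0,\dots,K-1\}$. Then Algorithm 1 satisfies $\mathbb E\operatorname{gap}(W_T)^2\le\varepsilon^2$, and its expected number of queries is*
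$$O\big(D\kappa_*H+D\kappa_*^2\big)=O\Big(\frac{LR}{\varepsilon^2}\min\Big\{\frac{D\delta}{\varepsilon},\sqrt{nDN}\Big\}+\min\Big\{\frac{D\delta^2}{\varepsilon^2},nN\Big\}\Big).$$

*Proof.* See Appendix A. ∎

For $m=1$, this is a bound on $\mathbb E\|\nabla\ell(w_T)\|^2$ and recovers the known variance-reduced rate. The new case is $N\gg d$. It requires no bound on the cores or their singular values.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Take $p$ layers of any common shape, each with $d_0$ parameters and $N_0\ge Cd_0\log(2m)$ weights, together with $p$ unconstrained biases. Let $W_0=0$ and $n\ge1$, and suppose*
$$\delta\ge C\varepsilon,\qquad C\le\frac H{\kappa_*}\le\frac{\delta^2}{\varepsilon^2},\qquad p\ge C\frac H{\kappa_*}\log(npH).$$
*Consider a randomized algorithm that may query anywhere in $\mathbb R^N$. Suppose that on every instance with parameters $L,R,\delta$ it returns $W\in\mathcal M$ with $\operatorname{gap}(W)\le\varepsilon$ with probability at least $1/2$. Then it makes at least $p\kappa_*H/C$ queries in the worst case.*

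*Proof.* See Appendix B. ∎

To compare the two theorems, run Algorithm 1 with accuracy $\varepsilon/2$ and stop it at four times the bound on its expected cost. It then succeeds with probability at least $1/2$. In the range of Theorem 2, the bounds differ by a factor $O(D/p)=O(d_0\log 2m)$.

If the ranks are bounded and the mode sizes lie between two and a constant, then $d_0=O(\log N_0)$. The complexity is then
$$\tilde\Theta\Big(\frac{LR}{\varepsilon^2}\min\Big\{\frac{d\delta}{\varepsilon},\sqrt{ndN}\Big\}\Big).$$

Finally, dense perturbations can be avoided.

**Theorem 3.** *Under A1 and A2, a variant of Algorithm 1 returns $W\in\mathcal M$ with $\operatorname{gap}(W)\le\varepsilon$ with probability at least $4/5$. It queries only adapters of TT ranks at most $r_j+m$, and its number of queries is*
$$O\Big(\big(d\log(2dN)+\log(2H)\big)\Big(\frac{\delta LR}{\varepsilon^3}+\frac{\delta^2}{\varepsilon^2}\Big)\Big).$$

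*Proof.* See Appendix C. ∎

## 4 Further Comparison

The table lists leading terms for fixed $L,R,\delta$.

| Result | Setting | Queries |
|---|---|---|
| Yang et al. (2024), as stated | smooth in the cores | more than $\varepsilon^{-4}$ |
| Fang et al. (2018); Ji et al. (2019) | order one | $O(\min\{d\varepsilon^{-3},d\sqrt n\,\varepsilon^{-2}\})$ |
| Xu et al. (2019), with finite differences | Fréchet stationarity on $\mathcal M$ | $O(\min\{N\varepsilon^{-3},N\sqrt n\,\varepsilon^{-2}\})$ |
| Xia and Yuan (2026) | order one, $n=1$ | $\Omega(d\varepsilon^{-2})$ |
| **Theorem 1** | gap, all TT shapes | $\tilde O(\min\{d\varepsilon^{-3},\sqrt{ndN}\,\varepsilon^{-2}\})$ |
| **Theorem 2** | gap, bounded modes and ranks | $\tilde\Omega(\min\{d\varepsilon^{-3},\sqrt{ndN}\,\varepsilon^{-2}\})$ |

**Tensorization Changes the Noiseless Rate.** Take $n=L=R=\delta=1$ and rank-one layers with binary modes. Let $p\ge C\varepsilon^{-1}\log(p/\varepsilon^2)$, and let $m$ be a large multiple of $\log(1/\varepsilon)$. The complexity is $\tilde\Theta(d\varepsilon^{-3})$, whereas $d$ unconstrained variables need only $O(d\varepsilon^{-2})$ queries.

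**Sampling Noise Is Then Almost Free.** On the same architecture, the upper bound does not grow with $n$. The stochastic $\Omega(d\varepsilon^{-4})$ bound of Xia and Yuan does not apply here, because it assumes smoothness only of the average loss.

## 5 Conclusion

We gave a convergence theorem for ZO fine-tuning whose assumptions are compatible with TT adapters, and a nearly matching lower bound. With exact full-batch values, the cost per step is about $\sqrt{dN}$ until it saturates at $d\delta/\varepsilon$.

## Limitations

The results concern query counts in exact arithmetic, and we report no experiments. Unlike AdaZeta, Algorithm 1 queries outside $\mathcal M$ and stores an estimate of size $N$.

Exact projection is NP-hard in general for $m\ge3$ (Hillar and Lim, 2013). One can instead project onto $\bigcup_j(W_k+\mathcal V_j)$ by least squares. The same proof then bounds the gap restricted to that set, which still satisfies (3).

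Theorem 2 needs many layers and has large constants. It leaves a polynomial gap for wide layers such as LoRA.

## Appendix A. Proof of Theorem 1

We first bound the estimation error in three lemmas. The covering argument follows Rauhut et al. (2017).

**Lemma 1.** *For one layer with $d_0$ parameters, the unit ball of $\mathcal M-\mathcal M$ has a $t$-net of size at most $(1+2m/t)^{4d_0}$. For the whole model, $\mathbb E\|z\|_{\mathcal M}^2\le C_0d\log(2m)$.*

*Proof.* A difference of two TTs has ranks at most $2r_j$, hence at most $4d_0$ parameters. If its norm is at most one, its balanced cores lie in operator-norm unit balls. Take a $(t/m)$-net of each ball. Replacing the cores one at a time changes the tensor by at most $t$, and the volume bound gives the stated size.

Dudley's inequality now bounds the expected supremum over one layer by
$$O\Big(\int_0^1\sqrt{d_0\log(1+2m/t)}\,dt\Big)=O\big(\sqrt{d_0\log 2m}\big).$$
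The variance of the supremum is at most one, by the Gaussian Poincaré inequality. Since $\mathcal M-\mathcal M$ is a product of cones, $\|z\|_{\mathcal M}^2$ is the sum of the squared suprema over the layers. ∎

**Lemma 2.** *Let $X_0=0$ and $X_j=X_{j-1}+\sqrt{s_j}\,z_j$, where $z_j$ is standard Gaussian and independent of $s_j$ and the past jointly. Suppose $\mathbb E[s_j\mid\text{past}]\le\bar s_j$ for deterministic numbers with $\sum_j\bar s_j\le V$. Then $\mathbb E\|X_j\|_{\mathcal M}^2\le4DV$.*

*Proof.* Put $u(x,t)=(\mathbb E\|x+\sqrt t\,z\|_{\mathcal M}^2)^{1/2}$. Jensen's inequality gives $u(x,t)\ge\|x\|_{\mathcal M}$. Minkowski's inequality gives
$$u(x,V+s)\le u(x,V)+\sqrt D\,(\sqrt{V+s}-\sqrt V).$$
Since $\sqrt{V+s}-\sqrt V\le\min\{s/(2\sqrt V),\sqrt s\}$, squaring yields
$$u(x,V+s)^2\le u(x,V)^2+s\big(u(x,V)\sqrt{D/V}+D\big).$$
Let $A_j=\mathbb E\,u(X_j,V)^2$, which equals $\mathbb E\,u(X_{j-1},V+s_j)^2$. Then $A_0\le DV$ and
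$$A_j\le A_{j-1}+\bar s_j\big(\sqrt{A_{j-1}D/V}+D\big).$$
Induction gives $A_j\le DV+3D\sum_{l\le j}\bar s_l\le4DV$. ∎

**Lemma 3.** *The error $\zeta_k=\|g_k-\nabla f(W_k)\|_{\mathcal M}$ satisfies $\mathbb E\zeta_k^2\le\varepsilon^2/16$.*

*Proof.* By A1, the root mean square over $i$ of $\Delta_i(W;z)-\langle\nabla f_i(W),z\rangle$ is at most $Lh\|z\|^2/2$. Also $\mathbb E\|z\|^6\le(N+2)^3$. Along the actual trajectory, replace all finite differences by directional derivatives. This changes $g_k$, in root mean square, by at most
$$\tau Lh(N+2)^{3/2}\le\sqrt{Dv}/3.$$

After the replacement, a coordinate refresh has no error. Every other step of the epoch adds an error
$$\frac1Q\sum_{q\le Q}\langle a_q,z_q\rangle z_q-\bar a.$$
Here $a_q$ is a sample gradient or a difference of sample gradients, and $\bar a$ is its conditional mean. By A1, A2 and the schedule, $\mathbb E[\|a_q\|^2\mid\text{past}]/Q$ is at most $v$ at the start of the epoch and at most $v/\tau$ afterwards. These bounds sum to at most $2v$.

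We split each Gaussian along the signal, as in Plan et al. (2017). For $a\ne0$, let $\gamma=\langle a,z\rangle/\|a\|$; for $a=0$, take an independent standard normal $\gamma$. Obtain $\tilde z$ from $z$ by replacing its component along $a$ with an independent standard normal $\gamma'$. Then $\tilde z$ is standard Gaussian, is independent of $(a,\gamma)$, and satisfies
$$\langle a,z\rangle z-\bar a=\gamma\|a\|\tilde z+\big[(\gamma^2-\gamma\gamma')a-\bar a\big].$$

The first terms satisfy Lemma 2 with $s=Q^{-2}\sum_q\gamma_q^2\|a_q\|^2$ and $V=2v$. The bracketed terms are centered, and $\mathbb E(\gamma^2-\gamma\gamma')^2=4$. They therefore form a martingale whose Euclidean second moment is at most $8v$. Since $\|\cdot\|_{\mathcal M}\le\|\cdot\|$ and $D\ge1$ (increasing $C_0$ if needed),
$$(\mathbb E\zeta_k^2)^{1/2}\le\sqrt{8Dv}+\sqrt{8v}+\sqrt{Dv}/3\le6\sqrt{Dv}=\varepsilon/4.\qquad∎$$

We now prove the theorem. Put $S_k=W_{k+1}-W_k$. For $U\in\mathcal M-\mathcal M$,
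$$|\langle g_k-\nabla f(W_k),U\rangle|\le\frac{\zeta_k^2}{2L}+\frac L2\|U\|^2.$$
Step 3 minimizes $\langle g_k,V-W_k\rangle+\frac{3L}2\|V-W_k\|^2$ over $V\in\mathcal M$. Since $f$ is $L$-smooth, every $V\in\mathcal M$ satisfies
$$\begin{aligned}f(W_{k+1})-f(W_k)&\le\langle g_k,S_k\rangle+\frac{3L}2\|S_k\|^2-\frac L2\|S_k\|^2+\frac{\zeta_k^2}{2L}\\&\le\langle\nabla f(W_k),V-W_k\rangle+2L\|V-W_k\|^2-\frac L2\|S_k\|^2+\frac{\zeta_k^2}{L}.\end{aligned}$$
Minimizing over $V$ and summing over $k$ gives
$$\sum_{k<K}\big(\operatorname{gap}(W_k)^2+4L^2\|S_k\|^2\big)\le8LR+8\sum_{k<K}\zeta_k^2.\tag{4}$$
By Lemma 3, the right side has expectation at most $K\varepsilon^2$. This proves the accuracy claim.

The refreshes use $2\Lambda\lceil K/\tau\rceil\le2\Lambda+2K\sqrt{D\Lambda}$ queries. Other steps occur only if $\tau\ge2$, and then $\tau\le2\sqrt{\Lambda/D}$. By (4), their expected cost is
$$4\sum_k\mathbb EQ_k\le4K+576D\tau K=O(K\sqrt{D\Lambda}).$$
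Since $\Lambda=O(D\kappa_*^2)$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

The instance has $P$ stages. At each stage, the gradient contains a feasible unit direction masked by a large Gaussian vector that is nearly orthogonal to every adapter.

Hidden chains and soft projections come from Carmon et al. (2020). Xia and Yuan (2026) also couple a chain to a reusable block of variables and charge queries stage by stage. Gaussian masking is standard in lower bounds for sparse recovery (Arias-Castro et al., 2013; Price and Woodruff, 2013).

### B.1 The Hard Instance

Let $x\in\mathbb R^{pN_0}$ be the TT weights. Among the $p$ biases, choose disjoint blocks $y_1,\dots,y_P\in\mathbb R^{k_0}$ and ignore the rest. Fix $\kappa\ge1$ and $\theta,\mu\in(0,1)$. For $t\le P$ and $i\le n$, draw independently:

- $E_t\in\mathbb R^{pN_0}$, with a single nonzero entry $p^{-1/2}$ at a uniform position in each layer;
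- $J_{t,i}\sim\mathcal N(0,\sigma^2I_{pN_0})$, where $\sigma^2=\kappa^2/(pN_0)$;
- $u_t$, uniform on $\{\pm k_0^{-1/2}\}^{k_0}$.

Each layer of $E_t$ has TT rank one, so $E_t$ is feasible. Write $\bar J_t=\frac1n\sum_iJ_{t,i}$. Let $\mathcal E$ be the event that $\|J_{t,i}\|\le2\kappa$ and $\|(\bar J_t,0)\|_{\mathcal M}\le\theta$ for all $t,i$.

Let $\rho(x)=\sqrt{1+\|x\|^2}$ and $\pi(x)=x/\rho(x)=\nabla\rho(x)$. Let $\chi(s)=(s-\theta)_+^3/3$. Fix a $C^2$ function $\psi$ that is zero on $(-\infty,1/4]$, is one on $[1/2,\infty)$, and has $0\le\psi'\le8$. Define
$$\alpha_t=\langle u_t,\pi(y_t)\rangle,\qquad\beta_t=\langle u_t,\pi(y_t/\kappa)\rangle,\qquad\nu_t=\langle E_t,\pi(x)\rangle,$$
$$q_t=\psi(\beta_t),\qquad\lambda_t=(1-q_t)\prod_{s<t}q_s,\qquad\varphi_{t,i}=\kappa\langle E_t+J_{t,i},\pi(x/\kappa)\rangle+\chi(\nu_t)\alpha_t,$$
$$F_i(x,y)=\rho(x)+\sum_{t=1}^P\big[\mu\rho(y_t)-100\kappa\beta_t\psi(2\alpha_t)\big]-\sum_{t=1}^P\lambda_t\varphi_{t,i}.$$
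Let $F$ and $\varphi_t$ denote the averages over $i$. Note that $\beta_t$ is $\alpha_t$ times a factor in $(0,1]$.

**Lemma 4.** *There is an absolute constant $L_0\ge1$, independent of $\theta$ and $\mu$, such that on $\mathcal E$,*
$$\|\nabla^2F_i\|\le L_0,\qquad\|\nabla F_i\|\le L_0(\kappa+\sqrt P),\qquad F(0)-\inf_{\mathcal M}F\le103\kappa P.$$

*Proof.* The Jacobian of $\pi$ is $\pi'=(I-\pi\pi^\top)/\rho$, and $\|\pi''\|\le6/\rho^2$. So $\psi(2\alpha_t)$ has gradient $O(1/\rho(y_t))$ and Hessian $O(1/\rho(y_t)^2)$. The factor $\kappa\beta_t$ is at most $\rho(y_t)$ in absolute value and has bounded gradient and Hessian. Hence, apart from its last sum, $F_i$ consists of $P+1$ functions of disjoint blocks, each with bounded gradient and Hessian.

For the last sum, fix numbers $|c_t|\le1$ and put $\Gamma=\sum_t\lambda_tc_t$. Consider independent trials with success probabilities $q_t$. Then $\Gamma$ is the expected value of $c_t$ at the first failure, counted as zero if there is none. It is affine in each $q_t$, and
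$$|\partial_{q_t}\Gamma|\le2\prod_{l<t}q_l,\qquad|\partial_{q_s}\partial_{q_t}\Gamma|\le2\prod_{l<t,\ l\ne s}q_l\quad(s<t).\tag{5}$$

Since $1-\psi\ge0$, we have $\psi'^2\le2\|\psi''\|_\infty(1-\psi)$. So $\|\nabla_\beta\Gamma\|^2$ and the squared Frobenius norm of the off-diagonal part of $\nabla_\beta^2\Gamma$ are bounded by constants times
$$\sum_t(1-q_t)\prod_{l<t}q_l\qquad\text{and}\qquad\sum_{s<t}(1-q_s)(1-q_t)\prod_{l<t,\ l\ne s}q_l.$$
These sums are the probabilities of at least one and at least two failures, so both are at most one. The diagonal entries are also bounded. As a function of $y$, $\Gamma$ therefore has gradient $O(1/\kappa)$ and Hessian $O(1/\kappa^2)$.

On $\mathcal E$, each $\varphi_{t,i}$ has value $O(\kappa^2)$, gradient $O(\kappa)$ and Hessian $O(1)$. Apply the product rule, taking $c_t$ proportional to the values or directional derivatives of $\varphi_{t,i}$, and use $\sum_t\lambda_t\le1$. This shows that the last sum has gradient $O(\kappa)$ and Hessian $O(1)$.

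Finally, on $\mathcal M$ we have $|\varphi_t|\le\kappa(1+\theta)+1\le3\kappa$. Together with $F(0)=1+\mu P$ and $\rho\ge1$, this gives the last claim. ∎

Now fix the absolute constants
$$\xi=\frac1{80L_0},\qquad\theta=\frac{\xi^2}6,\qquad\mu=\frac{\theta^3}{12},\qquad\eta=\frac\mu{10}.$$

**Lemma 5.** *On $\mathcal E$, suppose $(x,y)\in\mathcal M$ has gap at most $\eta$ for $F$, with $L=L_0$ in (1). Then $\alpha_t\ge1/4$ for every $t$.*

*Proof.* **Step 1: the bias gradients.** Differentiation gives
$$\nabla_{y_s}F=\mu\pi(y_s)-a_s\pi'(y_s)u_s-b_s\pi'(y_s/\kappa)u_s,$$
where
$$a_s=200\kappa\beta_s\psi'(2\alpha_s)+\lambda_s\chi(\nu_s),\qquad b_s=100\psi(2\alpha_s)+\frac{\psi'(\beta_s)}\kappa\sum_t\varphi_t\,\partial_{q_s}\lambda_t.$$
Both terms of $a_s$ are nonnegative. By (5) and $|\varphi_t|\le3\kappa$, the second term of $b_s$ has size at most $48$. It vanishes unless $\alpha_s>1/4$. Hence $b_s\ge0$ always, and $b_s\ge52$ when $\alpha_s\ge1/4$.

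The matrix $\pi'(y)$ has eigenvalue $\rho(y)^{-3}$ along $y$, and the larger eigenvalue $\rho(y)^{-1}$ on the orthogonal complement. Put
$$\omega_s=a_s\rho(y_s)^{-3}+b_s\rho(y_s/\kappa)^{-3}.$$
Then $\mu\pi(y_s)-\omega_su_s$ has the same component along $y_s$ as $\nabla_{y_s}F$, and its orthogonal component is no longer. By (2), its norm is at most $\eta$. This gives $|\omega_s-\mu\|\pi(y_s)\||\le\eta$ and $\mu\alpha_s\ge\omega_s-\eta$, so
$$\omega_s\le2\mu,\qquad\alpha_s\ge\|\pi(y_s)\|-\tfrac15.\tag{6}$$

If $\alpha_s\ge1/4$, then $\rho(y_s/\kappa)^3\ge52/(2\mu)\ge8$, and so $\|\pi(y_s/\kappa)\|\ge\sqrt3/2$. Multiplying the second inequality of (6) by $\beta_s/\alpha_s\in(0,1]$ gives $\beta_s\ge\sqrt3/2-1/5>1/2$. Thus $q_s=1$.

Suppose the lemma fails, and let $t$ be the first index with $\alpha_t<1/4$. Then $\lambda_t=1$ and all other $\lambda_s$ vanish. Consequently
$$\nabla_xF=\pi(x)-\pi'(x/\kappa)(E_t+\bar J_t)-\alpha_t\chi'(\nu_t)\pi'(x)E_t.\tag{7}$$

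**Step 2: $\|x\|\ge\xi$.** Suppose not. Test (1) with $V=(20\xi E_t,y)$, and put $U=20\xi E_t-x$, so that $\|U\|\le21\xi$. Each of $\|\pi(x)\|$, $\|\pi'(x/\kappa)-I\|$ and $\chi'(\nu_t)$ is at most $\xi$. On $\mathcal E$,
$$|\langle\pi'(x/\kappa)\bar J_t,U\rangle|\le|\langle\bar J_t,U\rangle|+|\langle\bar J_t,\pi(x/\kappa)\rangle|\,\|U\|\le2\theta\|U\|.$$
Since $\theta\le\xi\le1/80$, equation (7) gives
$$-\langle\nabla_xF,U\rangle\ge19\xi-105\xi^2\ge17\xi.$$
Also $2L_0\|U\|^2\le12\xi$. The squared gap is therefore at least $40L_0\xi=1/2>\eta^2$, a contradiction.

**Step 3: $\nu_t\ge2\theta$.** Put $\gamma=\langle E_t,x\rangle/\|x\|$. Every multiple of $x$ is feasible, so (2) applies to the direction $x$. With (7), it yields
$$0.9\xi\le\|\pi(x)\|\le\eta+\theta+2\max\{\gamma,0\}.$$
Since $\eta+\theta\le\xi/10$, we get $\gamma\ge0.4\xi$. Hence $\nu_t=\gamma\|\pi(x)\|\ge0.36\xi^2\ge2\theta$.

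**Step 4: contradiction.** Step 3 gives $a_t\ge\theta^3/3$. By (6), $\|\pi(y_t)\|<1/2$, so $\rho(y_t)^{-3}>1/2$. Thus $\omega_t>\theta^3/6=2\mu$, which contradicts (6). ∎

### B.2 The Cost of One Stage

We drop the stage index in this subsection.

**Lemma 6.** *There is an absolute constant $A$ with the following property. Let $N_0$ exceed a sufficiently large absolute constant, and suppose $1\le M\le p\kappa^2/A^3$ and $\log M\le\theta^2p/16$. A deterministic procedure adaptively observes $M$ values $\langle E+J_i,v\rangle$ and then names $M$ vectors in the unit ball. The probability that one of them has inner product greater than $\theta$ with $E$ is at most $1/10$.*

*Proof.* Orthonormalize the directions used with each $i$, omitting redundant ones. Given $E$ and the past, each observation then has law $\mathcal N(\langle E,v\rangle,\sigma^2)$ with $\|v\|=1$. Let $Y$ be the transcript, and let $j_l$ be the position of the nonzero entry of $E$ in layer $l$. Independence of the positions gives
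$$I(E;Y)\le\sum_lI(j_l;Y\mid j_{-l}).$$

Fix $l$ and condition on $j_{-l}$. Let $Y'$ be the transcript cut just before the accumulated squared norm of the directions on layer $l$ would exceed $AM/p$. Let $\mathbb P_j$ be its law when $j_l=j$. Let $\mathbb P_0$ be its law when layer $l$ of $E$ is set to zero. By the chain rule,
$$\frac1{N_0}\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{AM/p}{2pN_0\sigma^2}\le\frac1{2A^2}.$$
By Pinsker's inequality, the average total variation distance is at most $1/(2A)$.

Let $\mathcal L(Y')$ be the set of positions with posterior probability above $A/N_0$. It has at most $N_0/A$ elements. Comparison with $\mathbb P_0$ gives $\Pr(j_l\in\mathcal L)\le2/A$. Mutual information is the expected logarithm of the ratio of posterior to prior, so
$$I(j_l;Y'\mid j_{-l})\le\log A+\frac2A\log N_0.$$
The rest of $Y$ adds at most $\Pr(\text{a cut occurs for }l)\log N_0$. The total squared norm of all directions is at most $M$, so any run has cuts for at most $p/A$ layers. Therefore
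$$I(E;Y)\le p\Big(\log A+\frac3A\log N_0\Big).$$

Next fix $\|v\|\le1$, and call an entry of $v$ *large* if its size is at least $\theta/(2\sqrt p)$. There are at most $4p/\theta^2$ large entries. The number $X$ of them met by $E$ is a sum of independent indicators, with mean at most $4p/(\theta^2N_0)$. By Cauchy–Schwarz, $\langle E,v\rangle\le\theta/2+\sqrt{X/p}$. For large $N_0$, Chernoff's bound gives
$$\Pr(\langle E,v\rangle>\theta)\le\Big(\frac{16e}{\theta^4N_0}\Big)^{\theta^2p/4}\le N_0^{-\theta^2p/8}.$$

If $Y$ were independent of $E$, the success probability would thus be at most $N_0^{-\theta^2p/16}$. By data processing applied to the success event (Fano's inequality), the actual success probability is at most
$$\frac{I(E;Y)+\log2}{(\theta^2p/16)\log N_0}\le\frac{16}{\theta^2}\Big(\frac{\log2A}{\log N_0}+\frac3A\Big).$$
Choose $A$ large, and then $N_0$ large. ∎

### B.3 Completing the Proof

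**Parameters.** For a small absolute constant $c>0$, set
$$\kappa=c\kappa_*,\qquad P=\lfloor cH/\kappa_*\rfloor,\qquad M=\lfloor p\kappa^2/A^3\rfloor,\qquad k_0=\lceil128\log(5P^2M)\rceil.$$
For large $C$, the hypotheses of the theorem give $\kappa,P\ge1$, $M\ge8$, $Pk_0\le p$, and the conditions of Lemma 6.

We have $2\sigma\sqrt{D/n}\le3c\le\theta$ and $D\ge p$. Lemma 1 and Gaussian concentration then give
$$\Pr(\mathcal E^c)\le nPe^{-pN_0/2}+Pe^{-D/2}\le1/10.$$

Let $a=\varepsilon/\eta$ and $b=aL_0/L$, and define $f_i(W)=abF_i(W/b)$. On $\mathcal E$, Lemma 4 shows that each $f_i$ is $L$-smooth. For small $c$, it also gives
$$\|\nabla f_i\|\le\frac{L_0}\eta(c+\sqrt c)\,\delta\le\delta,\qquad f(0)-\inf_{\mathcal M}f\le\frac{103L_0c^2}{\eta^2}R\le R.$$
Since $\mathcal M$ is a cone, the gap of $f$ at $W$ is $a$ times the gap of $F$ at $W/b$. It therefore suffices to treat $F$ with accuracy $\eta$.

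**Simulation.** Fix the algorithm's random seed and count its output as a final query. Suppose it makes at most $PM/2$ queries.

Run it against the following oracle, which starts at stage $t=1$. If a query has $\nu_t>\theta$, stage $t$ ends and the same query passes to the next stage. The simulation stops if stage $P$ ends. A query with $\nu_t\le\theta$ receives the answer
$$\rho(x)+\mu\sum_s\rho(y_s)-\sum_{s<t}\big[100\kappa\beta_s\psi(2\alpha_s)+\lambda_s\varphi_{s,i}\big]-\kappa\langle E_t+J_{t,i},\pi(x/\kappa)\rangle\prod_{s<t}q_s.\tag{8}$$

Call an answered query *regular* if $\alpha_s\le1/8$ for all $s\ge t$. For such a query, (8) equals $F_i(x,y)$. The simulation does not use $u_s$ until stage $s$ has ended. By Hoeffding's inequality, the probability of an irregular query is therefore at most
$$(P^2M/2)\,e^{-k_0/128}\le1/10.$$

Call a stage *short* if it ends before answering $M$ queries. Condition on the random vectors of all stages before $t$. These determine whether stage $t$ starts and the history up to that point. Each answer (8) then needs just one linear observation of $E_t+J_{t,i}$. Consider the procedure that supplies these answers for $M$ queries, ignoring the stopping test, and names their vectors $\pi(x)$. It succeeds in the sense of Lemma 6 whenever stage $t$ is short. So each stage is short with probability at most $1/10$.

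If all $P$ stages end within the budget, at least $P/2$ of them are short. By Markov's inequality, this has probability at most $1/5$.

With probability at least $7/10$, then, all queries are answered and regular. The simulated run is then the true run, and the output has $\alpha_P\le1/8$. On $\mathcal E$, Lemma 5 shows that this output fails.

Averaging over the seed gives $\Pr(\text{success and }\mathcal E)\le3/10$. An algorithm that succeeds with probability $1/2$ on every admissible instance would make this probability at least $9/20$. It must therefore use more than $PM/2-1=\Omega(p\kappa_*H)$ queries. ∎

## Appendix C. Proof of Theorem 3

We use Theorem 1 of Rakhshan and Rabusseau (2020). It states that a TT $Z$ of order $m'$ and inner ranks $r$, with suitably scaled independent centered Gaussian core entries, satisfies, for every tensor $U$,
$$\mathbb E\langle Z,U\rangle^2=\|U\|^2,\qquad\mathbb E\langle Z,U\rangle^4\le3(1+2/r)^{m'-1}\|U\|^4.$$
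Take $r=m$ and draw the layers independently, using standard Gaussians for layers of order one. The full perturbation then has $\mathbb E\langle Z,U\rangle^4\le23\|U\|^4$. Hence
$$\mathbb E\langle a,Z\rangle Z=a,\qquad\mathbb E\langle a,Z\rangle^2\langle Z,U\rangle^2\le23\|a\|^2\|U\|^2.\tag{9}$$
The points $W\pm hZ$ have TT ranks at most $r_j+m$.

**The variant.** Use these perturbations in Algorithm 1. Replace $D$ by a large absolute constant $C_1$, and always use the random refresh with $\Lambda=\lceil\delta^2/v\rceil$. Maintain an odd number $B$ of estimates $g_k^1,\dots,g_k^B$ along the same trajectory, with independent draws.

Following the median-of-means principle (Lugosi and Mendelson, 2019), put $\hat g_k(U)=\operatorname{median}_j\langle g_k^j,U\rangle$. Let $W_{k+1}$ minimize $\hat g_k(V-W_k)+\frac{3L}2\|V-W_k\|^2$ over $V\in\mathcal M$.

**Concentration.** Let $e_k^j$ be the error of copy $j$ when finite differences are replaced by derivatives. Take either $X^j=\langle e_k^j,U\rangle$ for a fixed $U$ with $\|U\|\le2$, or $X^j=e_k^j/\sqrt N$.

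Within an epoch, each $X^j$ is a martingale. By (9) and the schedule, its conditional variances have deterministic bounds whose sum is at most $184v$. Given the past, the increments are independent across copies. So a step with variance bound $s$ multiplies
$$\mathbb E\prod_{j\le B}\Big(1+\frac{\|X^j\|^2}{184v}\Big)$$
by at most $\exp(Bs/(184v))$, and this expectation never exceeds $e^B$. By Markov's inequality, there is an absolute constant $C_2$ such that
$$\Pr\big(\|X^j\|>C_2\sqrt v\text{ for at least }B/4\text{ copies}\big)\le e^{-B}.$$

Apply Lemma 1 to each layer with $t=(dN)^{-1/2}$. This gives an $N^{-1/2}$-net of the unit ball of $\mathcal M-\mathcal M$ with logarithmic size $O(d\log(2dN))$. Take $B$ to be a large multiple of $d\log(2dN)+\log(2K)$.

By a union bound, the following holds with probability at least $0.95$. For every $k$ and every unit $U\in\mathcal M-\mathcal M$, more than half of the copies satisfy both the bound at the nearest net point and the bound on $\|e_k^j\|/\sqrt N$. These copies have $|\langle e_k^j,U\rangle|\le2C_2\sqrt v$.

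The norms of all finite-difference errors have expected sum at most $KBLh\,\mathbb E\|Z\|^3$. Choose $h$ so that this is at most $\sqrt v/20$. The sum is then at most $\sqrt v$ with probability at least $0.95$.

**Conclusion.** For large $C_1$, with probability at least $0.9$,
$$|\hat g_k(U)-\langle\nabla f(W_k),U\rangle|\le\frac\varepsilon4\|U\|\qquad\text{for all }k\text{ and all }U\in\mathcal M-\mathcal M.$$
The derivation of (4) uses only this inequality and the minimizing property of $W_{k+1}$. On this event, (4) therefore holds with right side $K\varepsilon^2$. The count in Appendix A gives $O\big(B(\delta H/\varepsilon+\delta^2/\varepsilon^2)\big)$ queries, and we stop the algorithm if it exceeds that budget.

On the same event, a uniformly chosen iterate has gap at most $3\varepsilon$ with probability at least $8/9$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. ∎
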